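# Generative Modeling with Small Batches: the Sliced Wasserstein Loss Recovers Large Generic Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

*A sliced Wasserstein generator compares only $n$ real and $n$ generated points at a time. We ask whether the global minimizer of this loss can reproduce a dataset of $N\gg n$ points. We consider generic datasets: nearly orthogonal unit vectors in $\mathbb R^d$ whose moments are as isotropic as those of a uniformly random sample. We assume that $n$ is large and that $d$ and $N$ exceed a fixed power of $n+\log N$. With $\ell=\log n+\log N/\log\min(d,N)$, we prove that a fraction $\sqrt{(1-\log \ell/\log n)_+}+o(1)$ of the generated samples lies within distance $\ell^{-1/2}$ of a data point, and that this mass is shared almost evenly among the data points. In this regime, any fixed accuracy in the unsliced Wasserstein distance is reached with a batch size polylogarithmic in $N$, and with a constant batch size if $N$ is polynomial in $d$. Training on the exact Wasserstein distance between batches needs a batch size linear in $N$ on the same data.*

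## 1. Introduction

Optimal transport gives a way to train a generator without an adversary: draw a real batch and a generated batch, match them, and reduce the cost of the matching. Deshpande, Zhang and Schwing [9] made this cheap by matching one-dimensional projections, which only requires sorting. They found that batches of 128 points already give good samples on a dataset of about 50,000 digits.

To explain this, they bounded the sliced distance between the data and the optimal generated distribution by a multiple of the expected sliced distance between two real batches. The square of the latter decayed like $1/n$ in their measurements. In high dimension, however, such a bound says little about the samples. If the data are $N$ random points on the unit sphere, with $N$ large and $\log N\ll d$, then uniform noise is almost indistinguishable from the data in the sliced distance. Yet a typical noise sample is nearly orthogonal to every data point. Moreover, the bias caused by a finite batch can be far larger than the entire sliced discrepancy between the data and noise. It is therefore unclear whether the optimum retains the individual data points at all.

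We show that, for generic high-dimensional data, it does. We determine how much mass the optimal generator places near the data points (Theorem 1). This gives a guarantee in the true Wasserstein distance (Corollary 1): for $N=d^\kappa$ generic points, with $\kappa\ge1$ and $d$ sufficiently large, the squared error is at most
$$C\,\frac{\log\kappa+(\log\log n)^{3/2}}{\log n}.$$
On the same data, every minimizer of the unsliced batch loss collapses toward the origin unless $n$ is of order $N$ (Claim 4). Slicing was introduced to save computation, but here it also reduces the required batch size from linear to polylogarithmic in the number of modes.

The result concerns the global minimizer over all distributions, without a discriminator. It also shows that small batches do not protect such a generator from memorizing its training set.

## 2. Related Work

**Guarantees for sliced losses:** The bound of [9] is the closest earlier result. Sliced distances can be estimated at dimension-free rates [8, 16], and minimizers of the batch loss are consistent as the batch size grows for a fixed problem [15]. Converting a sliced bound into a Wasserstein bound by Bonnotte's inequality [5] costs an exponent of order $1/d$. We know of no earlier Wasserstein guarantee for the minimizer when the batch is much smaller than both the dimension and the number of modes.

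**Batch bias:** Bellemare *et al.* [1] showed that a batch Wasserstein loss can have the wrong minimizer. Averaged batch plans are studied in [11, 4], and a correction for the variance they lose is given in [6]. Stanczuk *et al.* [17] observed that the unsliced batch loss prefers cluster centers to real images. Claim 4 is an elementary instance of that phenomenon, included for comparison.

**Tools:** We use the near-Gaussianity of typical projections [10], estimates for Gaussian order statistics [3], and a Bernstein–Durrmeyer operator [13]. Separating degrees below and above $\log N/\log d$ is an idea from the analysis of kernel regression [12]. Isolating stored patterns by high powers of inner products is familiar from associative memories [14].

## 3. Approach

Let $g\sim\mathcal N(0,I_d)$, and let $Q^g$ be the law of $\langle g,Y\rangle$ for $Y\sim Q$. We set $\tilde W_2^2(P,Q)=\mathbb E_g W_2^2(P^g,Q^g)$, which is $d$ times the average over unit directions. The training objective is
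$$\mathcal L(Q)=\mathbb E\,\tilde W_2^2(\hat P_n,\hat Q_n),$$
where $\hat P_n,\hat Q_n$ are independent empirical measures of $n$ i.i.d. samples, and $Q$ ranges over all distributions with finite second moment. Using finitely many fresh directions per step does not change this expectation.

Write $F^Q(s)$ for the distribution function of $Q^g$, suppressing $g$. Let $m_i^P$ be the expected $i$-th smallest of $n$ samples from $P^g$, and put
$$p_i(u)=\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i},\qquad q^P(u)=\sum_{i=1}^n m_i^P\,p_i(u).$$
Sorting matches order statistics, and $m_i^Q=n\int_0^1p_i\,(F^Q)^{-1}du$. Hence the cross term of the loss is $-2\,\mathbb E\int_0^1 q^P (F^Q)^{-1}du$, and Fubini's theorem gives
$$\mathcal L(Q')-\mathcal L(Q)=2\,\mathbb E\int_{\mathbb R}\int_{F^Q(s)}^{F^{Q'}(s)}\big(q^P(u)-s\big)\,du\,ds.\tag{1}$$
If $n\ge2$ and $P$ is not a point mass, $q^P$ is strictly increasing for almost every $g$. By the Cramér–Wold theorem, $\mathcal L$ is then strictly convex under mixtures. It is weakly lower semicontinuous, and its sublevel sets have bounded second moments. It therefore has a unique minimizer $Q^*$.

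### 3.1. What the optimal generator produces

Let $P$ be uniform on unit vectors $x_1,\dots,x_N\in\mathbb R^d$, and let $\sigma$ be the uniform distribution on the unit sphere. Put
$$D=\min(d,N),\qquad \kappa=\frac{\log N}{\log D}\ge1.$$
We call the dataset *$B$-generic* if
$$|\langle x_i,x_j\rangle|\le D^{-1/3}\quad(i\ne j),\qquad \Big\|\int x^{\otimes k}\,d(P-\sigma)\Big\|^2\le \frac BN\quad(k\ge1),\tag{2}$$
where the tensor norm is Euclidean. Examples are given in Sec. 4.1. Define
$$\ell=\kappa+\log n,\qquad \theta=\sqrt{\Big(1-\frac{\log\ell}{\log n}\Big)_+},\qquad \varepsilon=\frac{(\log\log n)^{3/2}}{\log n},\qquad \bar\varepsilon=\min\Big(\frac\varepsilon\theta,\sqrt\varepsilon\Big).$$

**Theorem 1** *For every $B\ge1$ there are constants $C_0,C$ with the following property. If the dataset is $B$-generic, $n\ge C_0$ and $D\ge(n+\log N)^{C_0}$, then*
$$\sum_{i=1}^N\Big|\,Q^*\big(\{y:|y-x_i|^2\le1/\ell\}\big)-\frac\theta N\Big|\le C\bar\varepsilon .$$

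**Corollary 1** *Under the same assumptions,*
$$W_2^2(P,Q^*)\le C\,\frac{\log\kappa+(\log\log n)^{3/2}}{\log n}.$$

**Proof:** See Appendix D for both statements.

The proof rests on Claims 1–3 below, all under the assumptions of Theorem 1. Constants $c,C$ depend only on $B$, and $C_0$ is chosen last. We write $L=\log n$, $\lambda=\log L$ and $\Lambda=n+\log N$.

### 3.2. Uniform noise as a reference

The difference between the data and noise affects the loss at order $1/N$, whereas the batch bias does not vanish as $N$ grows. We must therefore cancel the main part of the bias exactly. We do so by first treating the problem in which the data are replaced by $\sigma$. Define
$$\tau_g=q^\sigma\circ F^\sigma,\qquad r=\mathbb E[g_1\tau_g(g_1)],\qquad V(y)=\mathbb E\int_0^{\langle g,y\rangle}\big(rs-\tau_g(s)\big)ds .$$

**Claim 1** *We have $|1-r|\le C\lambda/n$. The function $V$ is radial, and $V(y)-V(e_1)\ge c\,(|y|-1)^2/n$.*

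Up to scaling, $V$ is the first variation of the loss for that problem. Since it is constant on the sphere, the main part of the bias only controls the length of a sample. Its direction remains free to respond to much weaker signals.

### 3.3. The loss as a filter on moments

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Let $h_k$ be the orthonormal Hermite polynomials, and let $Z_{(1)}\le\dots\le Z_{(n)}$ be normal order statistics. Put
$$q_*=\sum_i\mathbb E[Z_{(i)}]\,p_i,\qquad \tau=q_*\circ\Phi,\qquad w=q_*'\circ\Phi,$$
$$c_k=\frac1k\,\mathbb E\big[\tau'(Z)h_{k-1}(Z)^2\big],\qquad b_k=\frac1{kn}\sum_{i=1}^n\big(\mathbb E h_{k-1}(Z_{(i)})\big)^2,\qquad \beta_k=\frac{b_k}{c_k}.$$
Informally, the loss asks the generator's $k$-th moment to deviate from that of noise by $\beta_k$ times the deviation of the data, with weight $c_k$.

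**Claim 2** *We have $c_k\asymp\min(k^{-1},\sqrt L\,k^{-3/2})$ and $0\le\beta_k\le C$. Uniformly for $k\ge L$,*
$$\beta_k^2=\Big(1-\frac{\log k}{L}\Big)_++O(\lambda/L).\tag{3}$$
*Moreover, $\mathcal E:=\sum_{k>\kappa/4}c_k(\beta_k-\theta)^2\le C\bar\varepsilon^2\sqrt{L/\ell}$.*

Moments of degree at most $\kappa/4$ can be fitted by slightly reweighting the noise. Moments of degree well above $\kappa$ require mass close to the data points. The next claim shows that the exact minimizer fits the latter.

**Claim 3** *For $Y\sim Q^*$, let $Q$ be the law of $Y/r$ and $\bar Q$ the law of $\bar Y=Y/|Y|$, with $\bar 0=e_1$. Then $\int(|y|-1)^2dQ\le n^{-2}$ and*
$$\sum_{\kappa/4<k\le100\ell}c_k\Big\|\int x^{\otimes k}\,d\big(\bar Q-\theta P-(1-\theta)\sigma\big)\Big\|^2\le\frac CN\big(\mathcal E+\Lambda^{-10}\big).$$

**Proof:** See Appendices A, B and C for Claims 1, 2 and 3.

## 4. Consequences

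### 4.1. Generic datasets

Let $s_k=\iint\langle x,x'\rangle^kd\sigma\,d\sigma\ge0$. By rotation invariance,
$$N\Big\|\int x^{\otimes k}d(P-\sigma)\Big\|^2=1-s_k+\frac1N\sum_{i\ne j}\big(\langle x_i,x_j\rangle^k-s_k\big).$$
Thus orthonormal sets are $1$-generic. Centered sets of unit vectors with $|\langle x_i,x_j\rangle|\le N^{-1/2}$ are $2$-generic.

Now take independent uniform points. The first condition in (2) fails with probability at most $N^2e^{-D^{1/3}/2}$. When it holds, it implies the second with $B=2$ for $k\ge3\kappa$. For each smaller $k$, the terms of distinct unordered pairs are uncorrelated, so the last term above has mean zero and variance at most $2/d$. A random dataset is therefore $2$-generic with probability at least $1-6\kappa/d-N^2e^{-D^{1/3}/2}$.

### 4.2. Effect of batch size

Fix $\eta>0$. Corollary 1 gives $W_2^2(P,Q^*)\le\eta$ whenever $n\ge\max(n_\eta,\kappa^{C/\eta})$ and $D\ge(n+\log N)^{C_0}$. If $N$ is at most polynomial in $d$, a single batch size thus works for all sufficiently large generic datasets. Since $\kappa\le\log N$, a batch size $\lceil(\log N)^{C/\eta}\rceil$ works for all sufficiently large $N\le\exp(d^{c\eta})$.

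If $\kappa=n^{a+o(1)}$, the mass within distance $\ell^{-1/2}$ of the data tends to $\sqrt{(1-a)_+}$. At this resolution, copying is complete for $a=0$, partial for $0<a<1$, and absent for $a\ge1$. We make no claim about where on the sphere the remaining mass lies.

### 4.3. Comparison with the unsliced loss

**Claim 4** *Assume the first condition in (2), and let $n\le N$. Every minimizer $Q$ of $\mathbb E\,W_2^2(\hat P_n,\hat Q_n)$ satisfies*
$$\int|y|^2dQ\le4\big(n/N+D^{-1/3}\big),\qquad W_2(P,Q)\ge1-2\sqrt{n/N+D^{-1/3}}.$$

**Proof:** See Appendix D.

## 5. Conclusions

On generic high-dimensional data, the sliced batch loss recovers far more modes than a batch contains, while the unsliced batch loss does not. Our constants are not calibrated to practical batch sizes. The analysis also does not cover strongly anisotropic data, restricted generator classes or training dynamics.

## References

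[1] M. G. Bellemare *et al.* The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
[2] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
[3] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS*, 2019.
[4] S. Boïté, J. Delon and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
[5] N. Bonnotte. *Unidimensional and evolution methods for optimal transportation*. PhD thesis, 2013.
[6] M. Chalvidal and E. Vanden-Eijnden. Generative couplings via majorization–minimization. arXiv:2612.10032.
[7] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
[8] I. Deshpande *et al.* Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.
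[9] I. Deshpande, Z. Zhang and A. Schwing. Generative modeling using the sliced Wasserstein distance. *CVPR*, 2018.
[10] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
[11] K. Fatras *et al.* Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
[12] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
[13] T. Goodman and A. Sharma. A Bernstein type operator on the simplex. *Math. Balkanica*, 1991.
[14] D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.
[15] K. Nadjahi *et al.* Asymptotic guarantees for learning generative models with the sliced-Wasserstein distance. *NeurIPS*, 2019.
[16] K. Nadjahi *et al.* Statistical and topological properties of sliced probability divergences. *NeurIPS*, 2020.
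[17] J. Stanczuk *et al.* Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.
[18] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
[19] S. Thangavelu. *Lectures on Hermite and Laguerre Expansions*. Princeton, 1993.

# Appendix

## A. Uniform noise as a reference

**Proof of Claim 1:** We first show that
$$2\le w\le Cn,\qquad 1-\frac{C}{n\bar\Phi(|s|)}\le\tau'(s)\le\min\big(1,Cn\varphi(s)\big).\tag{4}$$
Let $I=\varphi\circ\Phi^{-1}$ and $\chi(u)=u(1-u)/I(u)$, with $\chi(0)=\chi(1)=0$. The expected spacings are
$$\mathbb E[Z_{(i+1)}-Z_{(i)}]=\int_0^1\binom ni v^i(1-v)^{n-i}\frac{dv}{I(v)}\ge\frac{\sqrt{2\pi}}{n+1}.$$
The derivative $q_*'$ is $n-1$ times their Bernstein average, so $w\ge2$. Substituting the integrals gives, with $u=\Phi(s)$,
$$\tau'(s)=\varphi(s)w(s)=\mathbb E\chi(U)/\chi(u).$$
Here $i\sim\mathrm{Bin}(n,u)$ and then $U\sim\mathrm{Beta}(i,n-i)$, with $U=i/n$ if $i\in\{0,n\}$. We have $\mathbb EU=u$ and $\operatorname{Var}U=2u(1-u)/(n+1)$.

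Integrating the bivariate normal density with respect to its correlation gives
$$\Phi(s)\bar\Phi(s)=\frac1{2\pi}\int_0^1\frac{e^{-s^2/(1+t)}}{\sqrt{1-t^2}}\,dt.$$
So $\chi$ is a positive mixture of the functions $I^\alpha$, $0\le\alpha\le1$. Since $(I^\alpha)''=-\alpha I^{\alpha-2}(1+(1-\alpha)s^2)$, the function $\chi$ is concave. Mills' ratio also gives $|\chi''(u)|\le C\chi(u)/\underline u^2$, where $\underline u=\min(u,1-u)$. Consequently
$$0\le\chi(u)+\chi'(u)(v-u)-\chi(v)\le C\chi(u)(v-u)^2/\underline u^2 .$$
For $|v-u|\le\underline u/2$ this is Taylor's formula. Otherwise it follows from $\chi\ge0$ and $|\chi'(u)|\le\chi(u)/\underline u$. Taking $v=U$ gives $0\le1-\tau'\le C/(n\underline u)$. Finally, $\chi\le1$ and $\Pr(0<i<n)\le n\underline u$, so $\tau'\le2n\varphi$. This proves (4).

*Gaussian projections.* Let $e(z)=z-\tau(z)$, an odd function, and put
$$\Gamma(a)=\mathbb E[1-\tau'(aZ)]=a^{-3}\int z\,e(z)\,\varphi(z/a)\,dz .$$
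Then $\Gamma(1)=\frac1n\sum_i\operatorname{Var}Z_{(i)}$, which is of exact order $\lambda/n$ by [3, Theorem 4.3 and Corollary 6.14]. We claim that
$$\operatorname{sgn}(a-1)\big(\Gamma(a)-\Gamma(1)\big)\ge\min(|a-1|,1)/n.\tag{5}$$
Split the integral into $\Gamma_{\rm in}$, over $|z|\le4$, and $\Gamma_{\rm out}$. By (4), $ze(z)\ge0$ everywhere, and $ze(z)\le Cz^2/n$ for $|z|\le4$. So $\Gamma_{\rm in}\le C/n$ everywhere and $|\Gamma_{\rm in}'|\le C/n$ on $[1/2,2]$. Hence $|\Gamma_{\rm in}(a)-\Gamma_{\rm in}(1)|\le C|a-1|/n$ on $(0,2]$.

For $|z|>4$, the function $a^{-4}\varphi(z/a)$ increases on $(0,2]$, and so does $\Gamma_{\rm out}(a)/a$. Since $\Gamma_{\rm out}(1)\ge c\lambda/n$, this gives (5) for $a\le2$. For $a\ge2$, (4) gives $\Gamma(a)\ge\frac12\Pr(2|Z|\ge\sqrt{3L})\ge n^{-1/2}$, and (5) holds again.

*Finite dimension.* Let $\Phi_d$ be the distribution function of $\sqrt d\,\langle e_1,x\rangle$ for $x\sim\sigma$. Its density is proportional to $(1-s^2/d)_+^{(d-3)/2}$. Thus $\Phi_d-\Phi$ is $O(d^{-1/2})$ in $L^1$ and $L^\infty$, and so is $\Phi_d'-\varphi$ in $L^\infty$. With $\omega=|g|/\sqrt d$, we have $\tau_g(s)=\omega\tau_d(s/\omega)$, where $\tau_d$ is defined like $\tau$ from $\Phi_d$. Using $|s\tau''(s)|\le n^C$, we get
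$$\sup|\tau_g'-\tau'|\le n^C\big(d^{-1/2}+|\log\omega|\big).$$
Hence $A(a)=\mathbb E[g_1(\tau_g-\tau)(ag_1)]$ satisfies $A(0)=0$ and $|A'|\le n^Cd^{-1/2}$. In particular $r=1-\Gamma(1)+A(1)$ is as claimed.

By rotation invariance $V(y)=v(|y|)$, and
$$v'(a)=a\big(\Gamma(a)-\Gamma(1)\big)+aA(1)-A(a).$$
The last two terms have sum at most $2n^Cd^{-1/2}\min(a,|a-1|)$ in absolute value. By (5), $\operatorname{sgn}(a-1)v'(a)\ge\min(a,|a-1|)/(4n)$. Integrating from $1$ completes the proof. ∎

## B. The moment multipliers

**Proof of Claim 2:** Put $j=k-1$, $u_j=h_j^2\varphi$ and $U_j(T)=\int_{-T}^Tu_j$. We use two classical estimates. The first is the Hermite function bound [19, Lemma 1.5.1]:
$$u_j(s)\le C(1+|4j+2-s^2|)^{-1/2},\qquad u_j(s)\le Ce^{-cs^2}\ \text{ if } s^2\ge8j+4.\tag{6}$$
The second is the Plancherel–Rotach formula [18, Theorem 8.22.9], squared and integrated:
$$U_j(T)=\frac2\pi\arcsin\frac{T}{\sqrt{4j+2}}+O(1/j),\qquad 0\le T\le\sqrt j.\tag{7}$$
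Splitting at $|s|=\sqrt j$ when $j\ge10L$, we obtain from (6), for all $j\ge1$,
$$\int\min(1,n\varphi)\,u_j\le C\sqrt{L/j}.\tag{8}$$
By (4), $\tau'\ge1/2$ on $|s|\le\sqrt L$. Thus (4), (7) and (8) give $kc_k\asymp\min(1,\sqrt{L/k})$.

*Single order statistics.* Write $\underline i=\min(i,n+1-i)$. We have
$$\operatorname{Var}h_j(Z_{(i)})\le\frac{Cj}{\underline i}\,\mathbb Eh_{j-1}^2(Z_{(i)}),\qquad \big(\mathbb Eh_j(Z_{(i)})\big)^2\le\frac{C\underline iL}{j+1}\,\mathbb Eh_{j+1}^2(Z_{(i)}).\tag{9}$$
For the first bound, $Z_{(i)}$ is a $1$-Lipschitz function of a logistic order statistic, because $\chi\le1$. The latter is a difference of logarithms of independent gamma variables of shapes $i$ and $n+1-i$, so its variance is at most $4/\underline i$. Now use $h_j'=\sqrt j\,h_{j-1}$ and the inequality $\operatorname{Var}\psi(X)\le12\operatorname{Var}(X)\,\mathbb E\psi'(X)^2$, valid for every log-concave real $X$ [2].

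The second bound follows from $h_j=h_{j+1}'/\sqrt{j+1}$, integration by parts and Cauchy–Schwarz, once the Fisher information of $Z_{(i)}$ is at most $C\underline iL$. To check this, assume $i=\underline i$. We have $-(\log\Phi)''\le1$ and $-(\log\bar\Phi)''\le C\Phi\log(e/\Phi)$. As $\mathbb E\Phi(Z_{(i)})=i/(n+1)$, Jensen's inequality bounds the information by $i+CiL$.

*Summing over ranks.* Define $T(x)\ge0$ by $n\bar\Phi(T(x))=x$, with $T(x)=0$ for $x\ge n/2$. Then
$$T(x)^2=2(L-\log x)_++O(\lambda)\qquad(x\ge1/n).\tag{10}$$
Let $\pi_x(s)=\sum_{\underline i\ge x}p_i(\Phi(s))$, so that $\frac1n\sum_{\underline i\ge x}\mathbb Eh_j^2(Z_{(i)})=\int\pi_xu_j$. For $x\ge4$, binomial Chernoff bounds give
$$\pi_x\ge1-2e^{-cx}\ \text{ on } |s|<T(4x),\qquad \pi_x\le e^{-cx}\ \text{ on } |s|\ge T(x/4).$$
Also $\pi_2\le\min(1,2n\varphi)$. The first bound in (9) gives
$$kb_k\ge\int\pi_xu_j-\frac{Cj}{x}\int\pi_xu_{j-1},\tag{11}$$
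with the last term absent if $j=0$.

*Large degrees, $j\ge L^{10}$.* By (7), $\pi\sqrt j\,U_j(T)=T+O(L^{-2})$ for $T\le2\sqrt L$. Taking $x=jL^3$ in (11) and using (8),
$$\pi\sqrt j\,kb_k\ge T(4jL^3)-O(L^{-2}).$$
For an upper bound, take $x=j/L^4$. By Jensen's inequality, ranks with $\underline i\ge x$ contribute at most $U_j(T(x/4))+e^{-cx}$ to $kb_k$. By (8) and (9), ranks with $2\le\underline i<x$ contribute at most $CL^{-3}\sqrt{L/j}$, and the two extreme ranks at most $CL/j$. Hence
$$\pi\sqrt j\,kb_k\le T\big(j/(4L^4)\big)+O(L^{-2}).$$
Similarly, (4) and (6) place $\pi\sqrt j\,kc_k$ between $T(L^3)-O(L^{-2})$ and $T(L^{-3})+O(L^{-2})$. Squaring and applying (10) proves (3) in this range.

*Small degrees, $j<L^{10}$.* Let $T_1=T(L^{20})$ and $T_2=T(L^{-20})$. Then
$$kb_k,\ kc_k\in\big[U_j(T_1)-CL^{-10},\ U_j(T_2)+CL^{-10}\big].\tag{12}$$
For $c_k$ this follows from (4). The lower bound for $b_k$ is (11) with $x=L^{20}/4$. For the upper bound, the squared seminorm $\frac1n\sum_i(\mathbb E\psi(Z_{(i)}))^2$ is at most both $\mathbb E\psi(Z)^2$ and $n(\mathbb E|\psi(Z)|)^2$. Apply these to $h_j1_{|s|\le T_2}$ and $h_j1_{|s|>T_2}$, respectively. This gives $\sqrt{kb_k}\le\sqrt{U_j(T_2)}+2L^{-10}$.

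Both $T_1^2$ and $T_2^2$ equal $2L+O(\lambda)$. Integrating (6) in the variable $s^2$,
$$U_j(T_2)-U_j(T_1)\le\frac{C\lambda}{\sqrt{L\,(1+|4j-2L|)}},$$
and the left side is at most $Cn^{-c}$ for $j\le L/8$. With (12) and the size of $c_k$, this gives $|\beta_k-1|\le C\lambda/L$ for $k\ge L$ in this range, completing (3). It also gives
$$\sum_{k\le L}c_k(\beta_k-1)^2\le C\lambda^3/L^2=C\varepsilon^2.\tag{13}$$
The bound $\beta_k\le C$ follows from (3) for $k\ge L$, and from $kb_k\le1$ otherwise.

*The bound on $\mathcal E$.* If $k\ge\max(L,\kappa/4)$, then $k\ge\ell/5$, and (3) implies $|\beta_k-\theta|\le C\bar\varepsilon(1+|\log(k/\ell)|)$. These terms sum to at most $C\bar\varepsilon^2\sqrt{L/\ell}$. Other terms occur only if $\kappa<4L$. In that case $\ell\le5L$ and $1-\theta\le C\lambda/L$. By (13) and $\sum_{k\le L}c_k\le C\lambda$, they sum to at most $C\varepsilon^2\le C\bar\varepsilon^2$. ∎

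## C. Moments of the optimal generator

**Proof of Claim 3:** We write $\delta$ for any bound of the form $\Lambda^CD^{-c}$ with exponents independent of $C_0$. Choosing $C_0$ last makes each such bound at most $\Lambda^{-20}$. Let $K=\Lambda^{C_1}\ge100\ell$, where $C_1$ is fixed in Step 5. For a function of $(g,s)$, the norms $|\cdot|_1$ and $|\cdot|_\infty$ are taken in $s$, and $\|f\|^2=\mathbb E\int f^2ds$. For a function of $g$ alone, $\|\cdot\|$ is the $L^2$ norm.

For a signed measure $\nu$ on the unit sphere, put $\nu_k=\int h_k(\langle g,x\rangle)\,d\nu$. This variable lies in the $k$-th Hermite chaos, and $\|\nu_k\|=\|\int x^{\otimes k}d\nu\|$. Expanding indicators gives
$$F^\nu(s)=\nu(\mathbb R^d)\Phi(s)+\sum_{k\ge1}\gamma_k(s)\nu_k,\qquad\gamma_k=-\frac{\varphi h_{k-1}}{\sqrt k},\qquad\sum_k\gamma_k^2=\Phi\bar\Phi.\tag{14}$$
Note that $c_k=\int w\gamma_k^2$. Put $\xi_k=(P-\sigma)_k$, so that $\|\xi_k\|^2\le B/N$.

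**Step 1: a comparison distribution.** Let $J_k$ be the zonal polynomial of degree $k$ with $J_k(1)=1$. Let $d_k\le d^k$ be the dimension of the spherical harmonics of degree $k$. The kernels $J_k(\langle x,y\rangle)$ are positive semidefinite, and $d_kJ_k$ projects onto these harmonics [7]. The Gegenbauer expansion of a monomial reads
$$t^j=\sum_{k\le j}a_{jk}J_k(t),\qquad a_{jk}\ge0,\qquad\sum_ka_{jk}=1,\qquad a_{jj}=\prod_{m=0}^{j-1}\frac{d-2+m}{d-2+2m}\ge1-\frac{j^2}d.$$
Hence $\|\nu_j\|^2=\sum_ka_{jk}\iint J_k\,d\nu\,d\nu$. In particular, $\iint J_k\,dP\,dP\le2B/N$ for $1\le k\le K$. Define
$$Q_1=\theta P+\Big[1-\theta+\sum_{1\le k\le\kappa/4}(\beta_k-\theta)\,d_k\int J_k(\langle x,y\rangle)\,dP(x)\Big]\sigma(dy).$$
If the sum is nonempty, then $D=d$ and $d_k\le N^{1/4}$. By Cauchy–Schwarz for $J_k$, its absolute value is at most $C\kappa N^{-1/4}\le1-\theta$. So $Q_1$ is a probability measure on the sphere.

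Set $\theta_k=\beta_k$ for $k\le\kappa/4$ and $\theta_k=\theta$ otherwise. The degree-$k$ harmonic component of $Q_1-\sigma$ is $\theta_k$ times that of $P-\sigma$. Therefore $\zeta_k=(Q_1-\sigma)_k$ satisfies
$$\|\zeta_k\|\le CN^{-1/2}\quad(k\ge1),\qquad\|\zeta_k-\theta_k\xi_k\|\le\delta N^{-1/2}\quad(k\le K).\tag{15}$$

**Step 2: canceling the bias.** Write
$$q=q^P,\quad F=F^Q,\quad F_1=F^{Q_1},\quad f=F-F_1,\quad \rho^2=\int(|y|-1)^2dQ.$$
Comparison with the point mass at zero gives $\int|y|^2dQ^*\le4$, so $\mathbb E|f|_1^2\le C$. By (1) and optimality, after rescaling by $r$,
$$\mathbb E\int(q(F)-rs)f\,ds\le0.$$
On the other hand, integration by parts and Claim 1 give
$$\mathbb E\int(\tau_g-rs)f\,ds=\int V\,d(Q-Q_1)\ge c\rho^2/n.$$
Subtracting, with $R=q(F_1)-q^\sigma(F^\sigma)$,
$$\mathbb E\int\big(q(F)-q(F_1)\big)f\,ds+\frac{c\rho^2}n\le-\mathbb E\int Rf\,ds.\tag{16}$$
The first integrand is nonnegative, because $q$ is nondecreasing.

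**Step 3: typical directions.** Suppose a probability measure $\mu$ satisfies $\int(|y|-1)^2d\mu\le\delta$ and $\|F^\mu-\Phi\|\le\delta$. Then
$$\iint\langle\bar y,\bar y'\rangle^2d\mu\,d\mu\le\delta,\qquad\Pr\big(|F^\mu-\Phi|_1+|F^\mu-\Phi|_\infty>\delta\big)\le N^{-20}.\tag{17}$$
Indeed, the radial projection $\bar\mu$ satisfies $\mathbb E|F^\mu-F^{\bar\mu}|_1\le\delta$, so $\|F^{\bar\mu}-\Phi\|\le\delta$. The term $k=2$ of (14) gives the first bound. Splitting at $|s|=\log D$ and using $\mathbb E(F^{\bar\mu}-\Phi)^2\le\Phi\bar\Phi$ gives $\mathbb E|F^\mu-\Phi|_1\le\delta$.

This $L^1$ norm is a Wasserstein-1 distance. As a function of $g$, its Lipschitz constant is at most $\sup_{|v|=1}\int|\langle v,y\rangle|d\mu$, which is at most $\delta$ by the first bound. Gaussian concentration and $|F^\mu-\Phi|_\infty^2\le2|F^\mu-\Phi|_1$ give the second bound.

By (2), (14) and (15), the measures $\sigma$, $P$ and $Q_1$ meet these hypotheses. We also have
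$$m_i^P-m_i^\sigma=-n\int_{\mathbb R}\int_{F^\sigma(t)}^{F^P(t)}p_i(u)\,du\,dt,\tag{18}$$
and the same formula compares $m_i^P$ with $\mathbb EZ_{(i)}$. Outside the three exceptional events, it follows that $\sup|q'-q_*'|\le\delta$, hence $q'\ge1$, and that $|R|_\infty\le\delta$.

The variable $|R|_\infty$ has fourth moment at most $n^C$. By Hölder's inequality, the exceptional events contribute at most $N^{-3}$ to $\mathbb E\int(|R|+w)|f|$. So (16) yields $\|f\|^2+\rho^2\le\delta$. This proves the first assertion of the claim, and shows that (17) holds for $Q$ as well.

**Step 4: linearization.** Outside the four exceptional events, $\sup|q_*''|\le n^C$ gives
$$(q(F)-q(F_1))f\ge\tfrac12wf^2.$$
Write $R=q(F_1)-q(F^\sigma)+(q-q^\sigma)(F^\sigma)$ and use (18). For the same directions,
$$|R-R_0|\le\delta\big(|F_1-F^\sigma|+|F^P-F^\sigma|_1\big),$$
where
$$R_0=w\,(F_1-F^\sigma)-\mathcal M(F^P-F^\sigma),\qquad \mathcal M\psi=n\sum_ip_i(\Phi)\int p_i(\Phi(t))\psi(t)\,dt.$$
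The variable $|R_0|_\infty$ also has fourth moment at most $n^C$. By (14) and Minkowski's inequality, both $\|F_1-F^\sigma\|^2$ and $\mathbb E|F^P-F^\sigma|_1^2$ are at most $C/N$.

Set
$$\Delta^2=\mathbb E\int wf^2ds+\rho^2/n+N^{-2}.$$
With $T=2\sqrt{\log N}$, we have $\int_{|s|>T}|f|\le\int(|\langle g,y\rangle|-T)_+\,d(Q+Q_1)$. The right side has $L^2$ norm at most $\rho+C/N$. Together with Cauchy–Schwarz on $[-T,T]$, this gives
$$(\mathbb E|f|_1^2)^{1/2}\le C\Lambda\Delta.\tag{19}$$
Thus (16) implies
$$c\Delta^2\le\Big|\mathbb E\int R_0f\,ds\Big|+\delta N^{-1/2}\Delta+CN^{-2}.\tag{20}$$

**Step 5: high degrees.** By (14), $R_0=\sum_k\big(w\gamma_k\zeta_k-(\mathcal M\gamma_k)\xi_k\big)$. Moreover,
$$\mathcal M\gamma_k=\sum_i\alpha_{ik}\,p_i(\Phi),\qquad\alpha_{ik}=-\frac{\mathbb Eh_{k-1}(Z_{(i)})}{\sqrt k},\qquad\int\gamma_k\,\mathcal M\gamma_k=b_k.$$
Parseval's identity gives $\sum_kk\alpha_{ik}^2=\mathbb E[(np_i(\Phi(Z)))^2]\le n$.

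Consider the contribution of $k>K$ to $\mathbb E\int R_0f$. The terms $w\gamma_k\zeta_k$ contribute at most $C\Delta(N^{-1}\sum_{k>K}c_k)^{1/2}$. The sum of the other terms has a supremum in $s$ whose $L^2$ norm is at most $Cn(KN)^{-1/2}$. By Claim 2 and (19), we can fix $C_1$ so that the total contribution is at most $\Lambda^{-10}N^{-1/2}\Delta$.

**Step 6: the remaining degrees.** Put $\eta_k=(\bar Q-Q_1)_k$. For bounded $\psi$ and any $\xi$ in the $k$-th chaos, we claim
$$\mathbb E\int\xi\,\psi f\,ds=\Big(\int\psi\gamma_k\Big)\mathbb E[\xi\eta_k]+O\big(\delta\,|\psi|_\infty\|\xi\|\,\rho\big).\tag{21}$$
Let $\Psi(a)=-\mathbb E\big[h_k(Z)\int_0^{aZ}\psi\big]$ and $\xi[x]=\mathbb E[\xi\,h_k(\langle g,x\rangle)]$. After integration by parts, the left side equals $\int\Psi(|y|)\,\xi[\bar y]\,d(Q-Q_1)$. The function $\Psi$ is $|\psi|_\infty$-Lipschitz, and $\Psi(1)=\int\psi\gamma_k$. Bounding an operator norm by a Hilbert–Schmidt norm and using (17),
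$$\int\xi[\bar y]^2dQ\le\|\xi\|^2\Big(\iint\langle\bar y,\bar y'\rangle^{2k}dQ\,dQ\Big)^{1/2}\le\delta\|\xi\|^2.$$
Cauchy–Schwarz now proves (21).

We apply (21) to $\psi=w\gamma_k$ and $\psi=\mathcal M\gamma_k$, both bounded by $Cn$. Let $S^2=\sum_{k\le K}c_k\|\eta_k\|^2$. Pairing $f$ with $\sum_{k\le K}w\gamma_k\eta_k$ gives $S^2+O(\delta S\Delta)$ by (21), since $c_k\ge cK^{-3/2}$. By Cauchy–Schwarz, the same pairing is at most $S\Delta$. Hence $S\le2\Delta$.

By (15) and (21), the degrees $k\le K$ contribute to $\mathbb E\int R_0f$ the amount
$$\sum_{k\le K}c_k(\theta_k-\beta_k)\,\mathbb E[\xi_k\eta_k]+O(\delta N^{-1/2}\Delta).$$
The sum is at most $S\sqrt{B\mathcal E/N}$ in absolute value. Substituting into (20) gives
$$S^2\le4\Delta^2\le C(\mathcal E+\Lambda^{-10})/N.$$
For $k>\kappa/4$, we have $(\bar Q-\theta P-(1-\theta)\sigma)_k=\eta_k+\zeta_k-\theta\xi_k$. The claim follows from (15). ∎

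## D. From moments to samples

For a unit vector $y$, let $t_1\ge t_2\ge\dots$ be the numbers $|\langle x_i,y\rangle|$ in decreasing order. Gershgorin's theorem, applied to the Gram matrix of $m$ data points, gives
$$t_1^2+\dots+t_m^2\le1+(m-1)D^{-1/3}.\tag{22}$$

**Proof of Theorem 1:** We use the notation $\nu_k$ of Appendix C. Let $20\ell\le k\le100\ell$. Then $\|\sigma_k\|^2\le(k/d)^{k/2}\le N^{-5}$ and $c_k\asymp\sqrt L\,\ell^{-3/2}$. By Claims 2 and 3 and averaging, there are an even $k_1\in[20\ell,30\ell]$, an odd $k_2\in[30\ell,60\ell]$ and an even $k_3\in[60\ell,100\ell]$ such that
$$\|\bar Q_k-\theta P_k\|\le C\bar\varepsilon N^{-1/2},\qquad k\in\{k_1,k_2,k_3\}.$$

For these $k$, the variables $h_k(\langle g,x_i\rangle)$ have Gram matrix $(\langle x_i,x_j\rangle^k)_{ij}$. Its off-diagonal absolute row sums are at most $ND^{-k/3}\le N^{-5}$. Bessel's inequality and Cauchy–Schwarz therefore give
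$$\sum_i\Big|\int\langle x_i,\bar y\rangle^kdQ-\frac\theta N\Big|\le C\bar\varepsilon.$$

Partition $\mathbb R^d$ into sets $A_i$ on which $|\langle x_i,\bar y\rangle|$ is largest, and let $t=\langle x_i,\bar y\rangle$ on $A_i$. By (22), $t_m^2\le\max(1.2/m,D^{-1/4})$. Hence
$$\sum_{m\ge2}t_m^k\le C(0.6)^{k/2}+ND^{-k/8}\le1/n,$$
and so
$$\sum_i\Big|\int_{A_i}t^k\,dQ-\frac\theta N\Big|\le C\bar\varepsilon,\qquad k\in\{k_1,k_2,k_3\}.\tag{23}$$

Put $z=t^{k_1}\in[0,1]$. We have $z-t^{k_3}\ge z(1-z)$ and $z-t^{k_2}\ge z1_{t<0}$. Subtracting instances of (23) gives
$$\int\big[z(1-z)+z1_{t<0}\big]dQ\le C\bar\varepsilon.\tag{24}$$

Let $E_i=\{y:|ry-x_i|^2\le1/\ell\}$, so that $Q(E_i)$ is the mass in the theorem. On $E_i$ we have $\langle x_i,\bar y\rangle\ge\sqrt{1-1/\ell}$. Hence $E_i\subset A_i$ by (22), and $z\ge c$ there. If $\ell\ge n$, then $\theta=0$, and (23) already gives $\sum_iQ(E_i)\le C\bar\varepsilon$.

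Suppose $\ell<n$. By Claims 1 and 3, $\big|r|y|-1\big|\le\frac12\ell^{-1/2}$ outside a set of $Q$-mass at most $C/n$. Outside that set, every $y\in A_i\setminus E_i$ has $|\bar y-x_i|\ge\frac12\ell^{-1/2}$. Then $t\le1-1/(8\ell)$, so either $t<0$ or $z\le1/2$. It follows that on $A_i$, outside the exceptional set,
$$|1_{E_i}-z|\le C\big[z(1-z)+z1_{t<0}\big].$$
Integrating, summing over $i$, and applying (23) and (24) proves the theorem. ∎

**Proof of Corollary 1:** If $\ell>\sqrt n$, the bound follows from $\int|y|^2dQ^*\le4$. Otherwise $\bar\varepsilon\le2\varepsilon$. Transport mass $\min(Q(E_i),1/N)$ from the ball around $x_i$ to $x_i$, at total cost at most $1/\ell\le1/L$. By Theorem 1, the remaining mass is at most $1-\theta+C\varepsilon$. By the radial bound in Claim 3, any coupling of this mass costs at most $C(1-\theta+\varepsilon+n^{-2})$. Finally, $1-\theta\le\log\ell/L\le(\log\kappa+2\lambda)/L$. ∎

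**Proof of Claim 4:** Fix a unit vector $y$ and a real batch $X_1,\dots,X_n$. Each data point appears in the batch with probability at most $n/N$. With $m=\lceil N/n\rceil$, (22) gives
$$\mathbb E\max_a\langle X_a,y\rangle^2\le\frac nN\big(t_1^2+\dots+t_m^2\big)\le\frac nN+D^{-1/3}=:\alpha^2.$$
Let $M^2=\int|y|^2dQ$. Bounding each matched inner product by the maximum over the real batch gives
$$\mathbb E\,W_2^2(\hat P_n,\hat Q_n)\ge1+M^2-2\alpha M.$$
The point mass at zero has loss $1$, so every minimizer has $M\le2\alpha$. The triangle inequality gives $W_2(P,Q)\ge1-M$. ∎
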